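# VORTICES AND THE WEAK CONVERGENCE OF TSENG'S ITERATES WITHOUT DEMI-CLOSEDNESS

Claude

*Autonomous unpublished manuscript*

Yao, Li and Zhu asked how to weaken the demi-closedness assumption in the convergence theorem for Tseng's algorithm. We consider a solvable variational inequality whose operator is Lipschitz and pseudo-monotone on a Hilbert space. A vortex is a complete trajectory of the projected flow which avoids the solutions and keeps a constant distance from one of them. The weak cluster set of the iterates always contains a solution or a vortex. If the operator is monotone transformable (for instance, a positive multiple of a monotone operator), or has an injective derivative at an interior solution, then the whole sequence converges weakly unless its cluster set contains a vortex. For a Lipschitz monotone operator, we characterize when the algorithm converges weakly for all its Lipschitz multiples by continuous positive functions. The main tool is a nonlinear form of Foguel's theorem.

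Keywords: pseudo-monotone variational inequalities, Tseng's method, weak convergence, invariance principle, weak ω-limit set.

MSC2010: 47J20, 47H20, 49J40.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

**Definition 1.1.** *An operator $A$ is monotone on a set if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$ in that set. It is pseudo-monotone there if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.*

**Definition 1.2** (cf. John [11]). *An operator $A$ is monotone transformable on $C$ if, for every finite $F\subset C$, there are weights $\lambda(x)>0$ such that $x\mapsto\lambda(x)Ax$ is monotone on $F$.*

Pseudo-monotonicity is the same requirement for two-point sets. Every operator $x\mapsto g(x)Mx$ with $M$ monotone and $g>0$ is monotone transformable; this covers the family in [2, Example 2.1]. So is the gradient of a pseudo-convex function $f$, as one sees by letting the weights increase fast enough with $f(x)$.

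Our subject is the problem

$$\text{find } p\in C \text{ such that } \langle Ap,z-p\rangle\ge0,\quad\forall z\in C, \tag{1}$$

whose solution set is written $Sol(C,A)$.

Two standard methods for (1) are Korpelevich's extragradient method [12] and Tseng's method [15], which needs only one projection per step:

$$\begin{cases}y^n=P_C[x^n-\tau_nAx^n],\\ x^{n+1}=y^n+\tau_n(Ax^n-Ay^n).\end{cases} \tag{2}$$

For Lipschitz pseudo-monotone operators, their weak convergence was proved by Vuong [16] and by Boţ, Csetnek and Vuong [2], assuming sequential weak continuity. Yao, Li and Zhu [17] replaced that assumption by

(C3): if $z^n\in C$, $z^n\rightharpoonup u$ and $\liminf_n\|Az^n\|=0$, then $Au=0$,

and asked how (C3) can be weakened. Demi-closedness at zero is still the tool that identifies weak cluster points in recent work on non-monotone problems [1, 4]. Our answer uses the following notion, where $N_C$ denotes the normal cone.

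**Definition 1.3.** *A trajectory of $A$ is a locally Lipschitz curve $z$ in $C$ with $-\dot z\in Az+N_C(z)$ almost everywhere. A vortex is a trajectory $z:\mathbb R\to C\setminus Sol(C,A)$ whose distance from some solution is constant.*

We propose to replace (C3) by

(C3′): the set $D$ of weak limits of sequences $z^n\in C$ with $Az^n\to0$ contains no vortex.

Condition (C3) implies (C3′). But (C3′) also follows from pointwise conditions, such as strict pseudo-monotonicity, that do not involve the weak topology.

Let $A$ be Lipschitz and pseudo-monotone on $H$, and let (1) be solvable. With the step-sizes of [17], we prove the following.

- Under (C3′), the iterates converge weakly to a solution in a weighted density sense, and in particular along a subsequence (Theorem 3.1).
- Under (C3′), the whole sequence converges weakly if $A$ is monotone transformable on $C$, or has an injective Fréchet derivative at a solution interior to $C$ (Corollary 3.1).
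- In the transformable case, iterates that do not converge weakly are weakly asymptotic to an orbit of a linear orthogonal group (Theorem 3.2).
- For Lipschitz monotone $M$, we give a necessary and sufficient condition for weak convergence with all Lipschitz operators $gM$, where $g>0$ is continuous (Theorem 3.4).

The difficulty is that the dynamics is not weakly continuous, so the usual invariance principle says nothing about weak cluster points. For a linear contraction, Foguel [10] showed that only the unitary part can obstruct weak convergence. For nonlinear contraction semigroups, Dafermos and Slemrod [8] described the *strong* ω-limit sets, while Bruck's convergence criterion [5] includes a weak closedness condition. Bruck [6] also proved invariance of the weak ω-limit set of a nonexpansive map under additional conditions. Lemma 2.4 below gives this invariance whenever there is a fixed point, and it is the basis of Theorem 3.2.

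## 2. Preliminaries

For $x\in C$, let $N_C(x)=\{\nu:\langle\nu,z-x\rangle\le0\ \forall z\in C\}$. The projection satisfies $x-P_C[x]\in N_C(P_C[x])$. We write $\rightharpoonup$ for weak convergence and $B(x,r)$ for a closed ball.

**Lemma 2.1** ([7]). *Let $A$ be continuous and pseudo-monotone on $C$. A point $p\in C$ solves (1) if and only if $\langle Az,z-p\rangle\ge0$ for all $z\in C$. In particular, $Sol(C,A)$ is convex.*

**Lemma 2.2** (Opial; see [13]). *A bounded sequence $\{x^n\}$ has at most one weak cluster point $q$ for which $\lim_n\|x^n-q\|$ exists.*

**Lemma 2.3** ([3, Theorem 3.1]). *Let $\mathcal M$ be maximal monotone and $w\in\mathcal My$. There is a unique Lipschitz curve $z$ on $[0,\infty)$, called the orbit of $y$, with $z(0)=y$ and $-\dot z\in\mathcal Mz$ almost everywhere. It is $\|w\|$-Lipschitz, and every $\mathcal Mz(t)$ contains a vector of norm at most $\|w\|$. The distance between two orbits is nonincreasing.*

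We also use the facts that every monotone set has a maximal monotone extension, and that $M+N_C$ is maximal monotone when $M:H\to H$ is monotone and continuous [14].

The next lemma concerns almost nonexpansive curves, studied by Djafari Rouhani [9]. The limit kernel in Step 1 of its proof is familiar from nonlinear ergodic theory. The essential point is the uniform convergence in Step 2.

**Lemma 2.4.** *Let $x:[0,\infty)\to H$ be bounded, and let $\lim_{t\to\infty}\|x(t)\|$ exist. Suppose that for each $\varepsilon>0$ there are $T,\delta>0$ such that, for all $t,t'\ge T$,*

$$\|x(t+h)-x(t'+h)\|\le\|x(t)-x(t')\|+\varepsilon,\quad\forall h\ge0, \tag{3}$$

$$\|x(t)-x(t')\|\le\varepsilon\quad\text{if }|t-t'|\le\delta. \tag{4}$$

*Let $\Omega$ be the set of weak limits of sequences $x(r_k)$ with $r_k\to\infty$, and let $E$ be its closed linear span. Then there are a strongly continuous group $(U_t)_{t\in\mathbb R}$ of orthogonal operators on $E$ and a vector $a\in E$ such that*

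$$U_t\Omega=\Omega\quad(t\in\mathbb R),\qquad x(t)-U_ta\rightharpoonup0\quad(t\to\infty).$$

*If $x(t)$ has no weak limit as $t\to\infty$, then for some $u\in\Omega$ neither has $U_tu$.*

*Proof.* **Step 1.** Call $u:\mathbb R\to H$ a limit curve if, for some $r_k\to\infty$, we have $x(r_k+h)\rightharpoonup u(h)$ for every $h$. By (4) and a diagonal argument, every sequence $r_k\to\infty$ has a subsequence which produces a limit curve. Limit curves are norm continuous, and $\Omega$ is the set of their values.

Since $\|x(t)\|$ converges, (3) gives a function $\eta(T)\to0$ such that

$$\langle x(t+h),x(t'+h)\rangle\ge\langle x(t),x(t')\rangle-\eta(T),\quad t,t'\ge T,\ h\ge0. \tag{5}$$

Hence $\rho(h)=\lim_{t\to\infty}\langle x(t),x(t+h)\rangle$ exists for all real $h$, and the kernel $\rho(h-h')$ is positive semidefinite. Let $K$ be a Hilbert space densely spanned by vectors $\xi(h)$ with $\langle\xi(h),\xi(h')\rangle=\rho(h-h')$. The formula $V_t\xi(h)=\xi(h+t)$ defines orthogonal operators on $K$.

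**Step 2.** Fix a limit curve $u$. We claim that

$$\varphi_u(h)=\lim_{t\to\infty}\langle x(t),u(t+h)\rangle\quad\text{exists uniformly in }h\in\mathbb R. \tag{6}$$

Weak lower semicontinuity of the norm gives $\|\sum c_iu(h_i)\|\le\|\sum c_i\xi(h_i)\|$ for all finite sums. So there is a linear contraction $J:K\to H$ with $J\xi(h)=u(h)$. The vectors $a_t=V_{-t}J^*x(t)$ are bounded, and

$$\langle a_t,\xi(h)\rangle=\langle x(t),u(t+h)\rangle.$$

Passing to the weak limit in one argument of (5), we get

$$\langle a_{t'},\xi(h)\rangle\ge\langle a_t,\xi(h)\rangle-\eta(T),\quad t'\ge t\ge T,\ h\in\mathbb R. \tag{7}$$

Each of these scalar products therefore converges, so $a_t$ has a weak limit $a_\infty$. Letting $t'\to\infty$ in (7) gives $\langle a_t-a_\infty,\xi(h)\rangle\le\eta(T)$ for $t\ge T$ and all $h$.

For the opposite bound, let $\varepsilon>0$. By Mazur's theorem, some convex combination of finitely many $a_{t_i}$ with $t_i\ge T$ lies within $\varepsilon$ of $a_\infty$. Averaging (7) over these $t_i$ yields

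$$\langle a_t-a_\infty,\xi(h)\rangle\ge-\eta(T)-\varepsilon\sqrt{\rho(0)}$$

for $t\ge\max t_i$ and all $h$. This proves (6).

**Step 3.** Let $u'$ be a limit curve produced by $r'_k$, possibly $u$ itself. By the uniformity in (6),

$$\langle u'(h'),u(h)\rangle=\lim_k\varphi_u(h-h'-r'_k),$$

which depends only on $h-h'$. Thus the rule $U_tu(h)=u(h+t)$, applied to all limit curves, preserves scalar products. It extends to a strongly continuous orthogonal group on $E$, and $U_t\Omega=\Omega$.

Since $\langle U_{-t}P_Ex(t),u(h)\rangle\to\varphi_u(h)$, the vectors $U_{-t}P_Ex(t)$ converge weakly to some $a\in E$ with $\langle a,u(h)\rangle=\varphi_u(h)$. Using the uniformity again,

$$\langle x(t)-U_ta,u(0)\rangle=\langle x(t),u(0)\rangle-\varphi_u(-t)\to0.$$

Also $\langle x(t),z\rangle\to0$ for $z\perp E$. Hence $x(t)-U_ta\rightharpoonup0$.

**Step 4.** The space $E$ is separable, since it is the closed span of the orbit of $a$. Let $Q$ be the orthogonal projection onto the fixed vectors of the group, and let $b=a-Qa$. If $x(t)$ has no weak limit, we can choose $r_k\to\infty$ such that $U_{r_k}\to R$ in the weak operator topology and $Rb\ne0$.

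The operator $R$ commutes with every $U_t$, hence with $R^*$. Being normal, it satisfies $R^2b\ne0$. Put $u=Ra\in\Omega$. A weak limit of $U_tu$ would be a fixed vector, and so would equal $Qu=Qa$. But $U_{r_k}u\rightharpoonup Qa+R^2b$. □

**Corollary 2.1.** *Let $S:C\to C$ be nonexpansive with a fixed point, and let $x\in C$. Then $S$ maps the set of weak cluster points of $\{S^nx\}$ isometrically onto itself.*

*Proof.* Place the fixed point at $0$. Steps 1–3 apply with integer times, for which (4) is not needed. It remains to show that $Su(0)=u(1)$ for each limit curve. Let $r=\lim\|S^nx\|$. Passing to the limit in $\|S^{r_k+1}x-Su(0)\|^2\le\|S^{r_k}x-u(0)\|^2$ gives

$$r^2-\|u(1)\|^2+\|u(1)-Su(0)\|^2\le r^2-\|u(0)\|^2.$$

By Step 3, $\|u(1)\|=\|u(0)\|$, and the claim follows. □

**Lemma 2.5.** *Let $x$ satisfy hypothesis (3). Suppose that for every $\varepsilon>0$ some ball of radius $\varepsilon$ contains $x(t)$ for arbitrarily large $t$. Then $x$ has a norm cluster point as $t\to\infty$.*

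*Proof.* Apply (3) to two late visits to a small ball. For each $j$ we obtain $T_j$, and arbitrarily large $h_j$, such that $\|x(t+h_j)-x(t)\|\le2^{-j}$ for all $t\ge T_j$. Take $r_1=T_1$ and $r_{j+1}=r_j+h_j\ge\max\{T_{j+1},j\}$. Then $\{x(r_j)\}$ is a Cauchy sequence. □

## 3. Main results

In this section $Sol(C,A)\ne\emptyset$, and we assume that

(C1): $A$ is pseudo-monotone on $H$;

(C2): $A$ is $L$-Lipschitz continuous on $H$.

We state (C2) on $H$ because $x^n$ may leave $C$. The sequences $\{x^n\}$ and $\{y^n\}$ are generated by (2) from $x^0\in C$, with

$$0<\liminf_n\tau_n\le\limsup_n\tau_n<1/L. \tag{8}$$

After discarding finitely many indices, we have $\tau_nL\le\theta<1$. Let $W$ be the set of weak cluster points of $\{x^n\}$, and put

$$v^n=x^n-x^{n+1},\quad e_n=\|x^n-y^n\|,\quad\sigma_n=\tau_n\|Ay^n\|,\quad s_n=\sum_{k<n}\sigma_k.$$

From (2),

$$v^n\in\tau_nAy^n+N_C(y^n),\qquad\|x^{n+1}-y^n\|\le\theta e_n,\qquad(1-\theta)e_n\le\|v^n\|\le2e_n. \tag{9}$$

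Expanding the squares around $y^n$ gives the usual estimate

$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-2\langle v^n,y^n-z\rangle-(1-\theta^2)e_n^2,\quad\forall z\in H. \tag{10}$$

For $z\in C$ we have $\langle v^n,y^n-z\rangle\ge\tau_n\langle Ay^n,y^n-z\rangle$. So for every solution $p$, the sequence $\|x^n-p\|$ is nonincreasing, and

$$\sum_ne_n^2<\infty,\qquad\sum_n\tau_n\langle Ay^n,y^n-p\rangle<\infty, \tag{11}$$

both series having nonnegative terms. In particular $W\subset C$. By Lemma 2.2, $W$ contains at most one solution. Unless another solution is specified, **$p$ denotes a fixed solution, chosen in $W$ if $W$ contains one.**

**Lemma 3.1.** *There is a constant $c$ such that*

$$\sum_{k=n}^me_k\le c\,(s_m-s_n+e_n),\quad m\ge n. \tag{12}$$

*If $\{s_n\}$ is bounded, or if $\{x^n\}$ has a norm cluster point, then $\{x^n\}$ converges in norm to a solution.*

*Proof.* We have $L\|x^{k+1}-y^k\|\le\theta(\|Ax^k\|+\|Ay^k\|)$, and so $\|Ax^{k+1}\|\le\theta\|Ax^k\|+2\|Ay^k\|$. For $m>n$, summation gives

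$$(1-\theta)\sum_{k=n}^m\|Ax^k\|\le Le_n+3\sum_{k=n}^{m-1}\|Ay^k\|.$$

Since $y^k\in C$, we also have $\|y^{k+1}-y^k\|\le\|x^{k+1}-y^k\|+\|Ax^{k+1}\|/L$. Thus

$$Le_{k+1}\le2\|Ax^k\|+2\|Ay^k\|+\|Ax^{k+1}\|.$$

These estimates and $\inf\tau_n>0$ give (12).

If $\{s_n\}$ is bounded, then $\sum\|v^k\|<\infty$, so $\{x^n\}$ converges. Any norm cluster point $q$ solves (1), by (9) and $v^n\to0$. Then $\|x^n-q\|$ is nonincreasing, so it tends to $0$. □

Suppose that $s_n\to\infty$. Define $n(s)$ by $s_{n(s)}\le s<s_{n(s)+1}$, and set $y(s)=y^{n(s)}$. Applying (12) from the index $n(s)+1$, we get

$$\sum_{k=n(s)}^{n(s')}e_k\le c\,(s'-s)+o(1)\quad\text{as }s\to\infty,\text{ uniformly in }s'\ge s. \tag{13}$$

In particular $\|y(s')-y(s)\|\le2c(s'-s)+o(1)$. Therefore every sequence $r_k\to\infty$ has a subsequence along which $y(r_k+s)\rightharpoonup u(s)$ for all $s\in\mathbb R$, and scalar products with a fixed vector converge locally uniformly in $s$. We call such a $u$ a *cluster curve*. Cluster curves are Lipschitz and lie in $W$. Since $x^n-y(s_n)\to0$ by (12), every point of $W$ is $u(0)$ for some cluster curve $u$.

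**Lemma 3.2.** *We have $W\setminus Sol(C,A)\subset D$, and if $\{x^n\}$ converges weakly, its limit is a solution. When $s_n\to\infty$, every cluster curve $u$ has the following properties.*

*(i) At every point of differentiability, and for every $z\in C$,*

$$\langle Az,u(s)-z\rangle>0\quad\text{implies}\quad\langle\dot u(s),z-p\rangle>0. \tag{14}$$

*(ii) The function $\|u(s)-p\|$ is nondecreasing.*

*(iii) If this function is a positive constant, then $u$ has no norm limit at $+\infty$ or at $-\infty$, and an increasing change of time turns $u$ into a vortex.*

*Proof.* By Lemma 3.1 we may assume $s_n\to\infty$. We perturb the test point, as in [16, 17]. Fix $z\in C$ and $\delta>0$. Since $A$ is continuous and $\{y^n\}$ is bounded, there is $r>0$ such that $\langle Az,y^n-z\rangle\ge\delta/2$ implies $\langle Az',y^n-z'\rangle\ge0$ for all $z'\in B(z,r)$. By (C1), $\langle Ay^n,y^n-z'\rangle\ge0$ on this ball, that is, $\langle Ay^n,y^n-z\rangle\ge r\|Ay^n\|$. So (10) gives

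$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-2r\sigma_n \tag{15}$$

whenever $\langle Az,y^n-z\rangle\ge\delta/2$. Inequality (15) also holds whenever $\sigma_n=0$.

Let $y^{n_k}\rightharpoonup q\notin Sol(C,A)$. Lemma 2.1 provides $z\in C$ with $\langle Az,q-z\rangle>0$. Then (15) and $v^n\to0$ imply $\sigma_{n_k}\to0$. Hence $q\in D$.

Now suppose that $\langle Az,u(s)-z\rangle\ge\delta$ on $[s',s'']$. For large $k$ we may sum (15) from $n(r_k+s')$ to $n(r_k+s'')$. Since $\|x^n-p\|$ converges, the limit of the resulting inequality is

$$\langle u(s'')-u(s'),z-p\rangle\ge r(s''-s'). \tag{16}$$

This proves (i). As $u$ is bounded, (16) and Lemma 2.1 also show that $u(s)$ cannot converge to a non-solution as $s\to\pm\infty$. Applied to a constant curve, this shows that a weak limit of $\{x^n\}$ is a solution.

Let $u$ be differentiable at $s$, with $u=u(s)\ne p$. Then $u$ is not a solution, so there is $w\in C$ with $\langle Au,w-u\rangle<0$. For any such $w$ and small $t>0$, (14) applies to $z=u+t(w-u)$ and gives

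$$\langle\dot u,u-p\rangle+t\langle\dot u,w-u\rangle>0. \tag{17}$$

Letting $t\to0$ proves (ii).

Assume finally that $\|u(s)-p\|$ is a positive constant. A norm limit of $u$ would be a point of $W\setminus\{p\}$, hence a non-solution, and this was excluded above. By (17), for almost every $s$,

$$\langle\dot u,w-u\rangle>0\quad\text{for all }w\in C\text{ with }\langle Au,w-u\rangle<0.$$

Such points $w$ exist. Hence $\dot u\ne0$, and the multiplier rule under Slater's condition gives $\lambda(s)\ge0$ with

$$\nu:=-\dot u-\lambda Au\in N_C(u).$$

The function $\langle\nu,u(\cdot)\rangle$ is maximal at $s$, so $\langle\nu,\dot u\rangle=0$. Thus $\|\dot u\|^2=-\lambda\langle Au,\dot u\rangle$. It follows that $\lambda$ is positive and measurable, and that $\|\dot u\|\le\lambda\|Au\|$. It is locally bounded, because $\lambda\langle Au,u-w\rangle\le\|\dot u\|\|u-w\|$ and one $w$ serves for all nearby $s$.

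Since $u$ has no norm limit at either end, $\int\lambda$ diverges at both ends. Therefore $t(s)=\int_0^s\lambda$ is a locally Lipschitz increasing bijection of $\mathbb R$. In the time $t$, the curve $u$ is Lipschitz and is a vortex. □

Our first theorem needs no hypothesis beyond the standing ones.

**Theorem 3.1.** *Suppose that $W$ contains no vortex, as is the case under (C3′). Then $W$ contains a solution $p$. Moreover, either $x^n\to p$ in norm, or $s_n\to\infty$ and*

$$\frac1{s_n}\sum_{k<n}\sigma_k\,|\langle x^k-p,z\rangle|\to0,\quad\forall z\in H.$$

*Proof.* By Lemma 3.2, a vortex in $W$ would lie in $D$. By Lemma 3.1 we may assume $s_n\to\infty$.

Let $Y$ be the closed convex hull of $\{y^n\}$, which is compact and metrizable in the weak topology. Put $y(s)=y^0$ for $s<0$, and let $\omega(r)=(y(r+j))_{j\in\mathbb Z}\in Y^{\mathbb Z}$. Let $\mu$ be any limit point, as $R\to\infty$, of the probability measures $R^{-1}\int_0^R\delta_{\omega(r)}\,dr$. Then $\mu$ is shift invariant. It is carried by the limit points of $\omega(r)$, each of which is $(u(j))_j$ for a cluster curve $u$.

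The bounded Borel functions $\omega\mapsto\|\omega_j-p\|$ all have the same integral. They are almost surely nondecreasing in $j$, by Lemma 3.2(ii), so they coincide almost surely. Since $W$ contains no vortex, Lemma 3.2(iii) shows that they vanish almost surely. Thus $\mu$ is the point mass at the constant sequence $p$, and $p\in W$. Integrating the continuous function $|\langle\omega_0-p,z\rangle|$ and using $e_n\to0$ completes the proof. □

To treat the whole sequence, we compare the iterates with orbits of monotone operators. For comparisons of this type, see [13].

**Lemma 3.3.** *Let $\mathcal M$ be maximal monotone, $h>0$ and $v^k\in h\mathcal My^k$. If $z$ is a $\beta$-Lipschitz orbit of $\mathcal M$, then for $t\ge0$,*

$$\|x^{k+1}-z(t+h)\|^2\le\|x^k-z(t)\|^2+4\beta he_k-(1-\theta^2)e_k^2. \tag{18}$$

*Proof.* Monotonicity gives $\frac d{dt}\|z-y^k\|^2\le\frac2h\langle v^k,y^k-z\rangle$. Hence

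$$\|z(t+h)-y^k\|^2-\|z(t)-y^k\|^2\le2\langle v^k,y^k-z(t)\rangle+2\beta he_k.$$

Replacing $y^k$ by $x^{k+1}$ on the left changes that side by at most $2\beta he_k$. Now add (10) at the point $z(t)$. □

**Theorem 3.2.** *Let $A$ be monotone transformable on $C$, and suppose that $\{x^n\}$ does not converge weakly to a solution. Let $E$ be the closed span of $W-p$. Then there are a strongly continuous orthogonal group $(U_t)$ on $E$, a vector $a\in E$, and a nondecreasing sequence $t_n\to\infty$ with $t_{n+1}-t_n\to0$, such that:*

*(i) $x^n-p-U_{t_n}a\rightharpoonup0$;*

*(ii) for each $q\in W\setminus Sol(C,A)$, the curve $p+U_t(q-p)$ lies in $W$, has no norm limit at either end, and is a vortex after an increasing change of time;*

*(iii) at least one of these vortices has no weak limit as $t\to+\infty$.*

*Proof.* By Lemma 3.2, $\{x^n\}$ has no weak limit at all. Hence $s_n\to\infty$. Also $v^n\ne0$ for every $n$, since otherwise $x^n$ is a solution and the iteration is stationary.

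**Step 1: comparison with orbits.** For each $N$, choose weights $\lambda_N$ for the set $\{y^0,\dots,y^N\}$ as in Definition 1.2. For $k\le N$ put

$$h_k^N=\tau_k/\lambda_N(y^k),\qquad\beta_k^N=\|v^k\|/h_k^N.$$

By (9), the pairs $(y^k,v^k/h_k^N)$ form a monotone set. Extend it to a maximal monotone operator $\mathcal M_N$. From now on, $N\to\infty$ along a diagonal subsequence for which all the limits

$$b(k,n)=\lim_N\beta_k^N/\beta_n^N\in[0,\infty]$$

exist.

Let $z_{n,N}$ be the orbit of $y^n$ under $\mathcal M_N$, which is $\beta_n^N$-Lipschitz. Set $\varepsilon_n=5(\sum_{k\ge n}e_k^2)^{1/2}$, so that $\varepsilon_n\to0$. Suppose that $b(k,n)\ge1/2$ for $n\le k<m$. For large $N$ and these $k$, we have $\beta_n^Nh_k^N\le3\|v^k\|\le6e_k$. Summing (18), we find

$$\|x^m-z_{n,N}(h_n^N+\dots+h_{m-1}^N)\|\le\varepsilon_n. \tag{19}$$

Call $n$ *slow* if $b(k,n)\ge1/2$ for all $k\ge n$.

**Step 2: there are infinitely many slow indices.** Suppose not, and fix any $k$ larger than all slow indices. Put $n_0=k$, and let $n_{j+1}$ be the first index after $n_j$ with $b(n_{j+1},n_j)<1/2$.

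Let $n_j\le m<n_{j+1}$ and take $N$ large. By (19) and Lemma 2.3, there are $z$ and $\zeta\in\mathcal M_Nz$ with

$$\|x^m-z\|\le\varepsilon_{n_j},\qquad\|\zeta\|\le\beta_{n_j}^N\le2^{-j}\beta_k^N.$$

By monotonicity of $\mathcal M_N$,

$$\langle v^k,y^k-z\rangle\ge h_k^N\langle\zeta,y^k-z\rangle\ge-2^{-j}\|v^k\|\|y^k-z\|.$$

Letting $m\to\infty$, we obtain $\langle v^k,y^k-q\rangle\ge0$ for all $q\in W$. This holds for every large $k$. By (10), $\|x^k-q\|$ then converges for every $q\in W$. Lemma 2.2 gives weak convergence, a contradiction.

**Step 3: a common time scale.** Take a slow index $n$, and multiply each $\lambda_N$ and $\mathcal M_N$ by a constant so that $\beta_n^N=1$. For $k\ge n$,

$$h_k^N\to h_k:=\|v^k\|/b(k,n)\in[0,4e_k].$$

Put $t_k=h_n+\dots+h_{k-1}$, with $t_k=0$ for $k\le n$. If $\{t_k\}$ is bounded, (19) gives $\limsup_{k,l\to\infty}\|x^k-x^l\|\le2\varepsilon_n$. The iterates are not a Cauchy sequence, so we can fix a slow $n$ for which $t_k\to\infty$.

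Every slow $m\ge n$ satisfies $b(m,n)<\infty$, for otherwise $h_k=0$ for all $k\ge m$. Thus the Lipschitz constants $\beta_m^N$ of the orbits $z_{m,N}$ have the finite limit $b(m,n)$. Moreover, $b(m,n)h_k\le2\|v^k\|\le\varepsilon_m$ for $k\ge m$. Hence (19) yields

$$\limsup_N\|x^k-z_{m,N}(t-t_m)\|\le2\varepsilon_m,\quad k\ge m,\ t\in[t_k,t_{k+1}]. \tag{20}$$

Define $x(t)=x^k-p$ for $t_k\le t<t_{k+1}$. By (20) and Lemma 2.3, for $t,t'\ge t_m$ and $h\ge0$,

$$\|x(t+h)-x(t'+h)\|\le\|x(t)-x(t')\|+8\varepsilon_m,$$

$$\|x(t)-x(t')\|\le b(m,n)|t-t'|+4\varepsilon_m.$$

Inequality (20) also gives $x^k-p-x(t_k)\to0$, including along indices with $h_k=0$. Since $\|x(t)\|$ converges, Lemma 2.4 applies, with $\Omega=W-p$. This proves (i).

**Step 4: the orbits are vortices.** Let $q\in W\setminus Sol(C,A)$, and let $u$ be a cluster curve with $u(0)=q$, produced by $r_k$. We have $h_j\le4e_j$. So by (13), after passing to a subsequence,

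$$t_{n(r_k+s)}-t_{n(r_k)}\to t(s),\quad\forall s\in\mathbb R,$$

where $t(\cdot)$ is nondecreasing and Lipschitz. By (i) and strong continuity,

$$u(s)=p+U_{t(s)}(q-p).$$

Thus $\|u(s)-p\|$ is a positive constant, and Lemma 3.2(iii) applies. Since $u$ has no norm limit at either end, $t(\cdot)$ maps onto $\mathbb R$. Since $\dot u\ne0$ almost everywhere, it is strictly increasing. This proves (ii). Statement (iii) follows from the last assertion of Lemma 2.4. □

Differentiability at a single solution can take the place of transformability.

**Theorem 3.3.** *Let $A$ be Fréchet differentiable at a solution $p$, with derivative $B$.*

*(i) Suppose that $\langle B(z-p),z-p\rangle>0$ for every $z\in C\setminus Sol(C,A)$ with $\langle Ap,z-p\rangle=0$. Then $\{x^n\}$ converges weakly to a solution.*

*(ii) If $p$ is interior to $C$ and $B$ is injective, then $p$ is the only solution, and $W\setminus\{p\}$ is a union of vortices.*

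*Proof.* Translate so that $p=0$. In case (ii), $A$ vanishes at all solutions near $0$. If $q$ is a solution, convexity gives $A(tq)=0$ for small $t\ge0$, so $Bq=0$ and $q=0$. This proves the uniqueness. By Lemma 3.1, we may assume $s_n\to\infty$ in both cases.

We claim that

$$\langle Ap,q\rangle=0\quad\text{and}\quad\langle Bq,q\rangle=0,\quad\forall q\in W. \tag{21}$$

Let $y(r_k)\rightharpoonup q$ and put $d(s)=Ay(s)/\|Ay(s)\|$. By (11), the nonnegative function $\langle d(s),y(s)\rangle$ is integrable. We can therefore move each $r_k$ by an amount tending to zero so that $\delta_k:=\langle d(r_k),y(r_k)\rangle\to0$. By (13), we still have $y_k:=y(r_k)\rightharpoonup q$.

For $t\in[0,1)$, the point $z_k=ty_k+\delta_kd(r_k)$ satisfies $\langle d(r_k),z_k-y_k\rangle=t\delta_k\ge0$. So $\langle Az_k,z_k-y_k\rangle\ge0$ by (C1), and (C2) gives

$$\limsup_k\langle A(ty_k),y_k\rangle\le0.$$

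Taking $t=0$ shows that $\langle Ap,y_k\rangle\to0$. Dividing by $t$ and letting $t\downarrow0$ then gives $\limsup_k\langle By_k,y_k\rangle\le0$.

By (C1), the form $\langle Bw,w\rangle$ is nonnegative on $(Ap)^\perp$, so it is weakly lower semicontinuous there. The distance from $y_k$ to this subspace tends to zero. This proves (21). In case (i) it follows that $W\subset Sol(C,A)$, so $W$ is a singleton.

In case (ii) we have $Ap=0$. Thus $B+B^*$ is positive semidefinite, and (21) gives $B^*q=-Bq\ne0$ for $q\in W\setminus\{0\}$. Let a cluster curve $u$ be differentiable at $s$, with $u(s)\ne0$. Taking $z=\varepsilon w$ in (14), with $\varepsilon>0$ small, we see that

$$\langle B^*u,w\rangle>0\quad\text{implies}\quad\langle\dot u,w\rangle>0,\quad\forall w\in H.$$

Hence $\dot u$ is a positive multiple of $B^*u$, and $\langle\dot u,u\rangle=0$ by (21). Every cluster curve therefore has constant norm, and Lemma 3.2(iii) applies. □

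Since $W\setminus Sol(C,A)\subset D$, Theorems 3.2 and 3.3 give the announced weakening of (C3).

**Corollary 3.1.** *Suppose that $A$ is monotone transformable on $C$, or has an injective Fréchet derivative at a solution interior to $C$. If (C3′) holds, then $\{x^n\}$ converges weakly to a solution of (1).*

**Remark 3.1.** Differentiating $\|z-p\|^2$ along a vortex around a solution $p$ shows that $\langle Az,z-p\rangle=0$ on it. So (C3′) holds whenever $\langle Az,z-p\rangle>0$ for all solutions $p$ and all non-solutions $z\in C$. This includes strictly pseudo-monotone operators.

Such operators need not satisfy (C3). On $C=H=\ell^2$, let $M$ be Lipschitz and strictly monotone with $M0=0$, and put

$$Ax=\frac{g(x)Mx}{1+\|x\|},\qquad g(x)=\min\Big\{1,\ \Big|\Big(\sum_{k\ge2}x_k^2\Big)^{1/2}-1\Big|+\Big(\sum_{k\ge2}\frac{x_k^2}{k^2}\Big)^{1/2}\Big\}.$$

Here $g$ is positive and Lipschitz, and Corollary 3.1 applies. For the standard basis $\{f_n\}$, however, $f_1+f_n\rightharpoonup f_1$ and $A(f_1+f_n)\to0$, while $Af_1\ne0$.

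We turn to necessity. Norm cluster points and weak limits of trajectories refer to $t\to+\infty$.

**Theorem 3.4.** *Let $M:H\to H$ be monotone and Lipschitz, with $Sol(C,M)\ne\emptyset$. The following statements are equivalent.*

*(a) For every continuous $g:H\to(0,\infty)$ such that $A=gM$ is Lipschitz, every $x^0\in C$ and all step-sizes satisfying (8), the sequence (2) converges weakly to a solution.*

*(b) Every trajectory of $M$ on $[0,\infty)$ converges weakly or has a norm cluster point.*

*Proof.* (b) ⇒ (a). Suppose that some sequence (2) does not converge weakly to a solution. In the proof of Theorem 3.2 we may take $\lambda_N=\kappa/g$ and $\mathcal M_N=\kappa M+N_C$ for all $N$, where $\kappa>0$ is fixed by the normalization in Step 3. Then $z_{m,N}=z_m$ is a trajectory of $M$, up to a linear change of time.

If infinitely many $z_m$ converge weakly, (20) shows that $W$ is a singleton. Otherwise infinitely many have norm cluster points. By (20) and Lemma 2.5, $\{x^n\}$ then has a norm cluster point. Both cases are impossible, by Lemmas 3.2 and 3.1.

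(a) ⇒ (b). Let $z$ be a trajectory with neither property, and let $\beta$ be its Lipschitz constant. By Lemma 2.5, there is $\varepsilon>0$ such that $z$ eventually stays outside each ball of radius $2\varepsilon$. Decrease $\varepsilon$ so that $z$ has two weak cluster points more than $2\varepsilon$ apart. Define

$$Z_j=\bigcup_{t\ge j}B(z(t),\varepsilon),\qquad g(x)=\frac1{1+\|x\|}\sum_{j\ge1}2^{-j}\min\{1,\operatorname{dist}(x,Z_j)\}.$$

Then $0<g\le1$, and $g\le2^{1-t}$ on $B(z(t),\varepsilon)$. The operator $A=gM$ is Lipschitz, say with constant $L$, because the sum and the map $Mx/(1+\|x\|)$ are both bounded and Lipschitz.

Run (2) from $x^0=z(0)$ with a constant step $\tau\le\min\{1,1/(2L)\}$ such that $25\beta\sqrt\tau\le\varepsilon/2$. Put $h_k=\tau g(y^k)$ and $t_n=\sum_{k<n}h_k$. Lemma 3.3, with $\theta=1/2$ and $\mathcal M=M+N_C$, gives

$$\|x^{k+1}-z(t_{k+1})\|^2+\tfrac12e_k^2\le\|x^k-z(t_k)\|^2+16\beta^2h_k^2. \tag{22}$$

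We show by induction that $\|y^n-z(t_n)\|\le\varepsilon/2$. If this holds for all indices below $n$, then

$$\sum_{k<n}h_k^2\le\tau\sum_{k<n}h_k2^{1-t_k}\le4\tau\int_0^\infty2^{-t}\,dt\le6\tau.$$

Also $h_n^2\le\tau$. Summing (22) yields $\|x^n-z(t_n)\|^2\le96\beta^2\tau$ and $e_n^2\le224\beta^2\tau$. Hence $\|y^n-z(t_n)\|\le25\beta\sqrt\tau$, as required.

If $\{t_n\}$ were bounded, so would be $\{s_n\}$. Then $y^n$ would converge in norm and $h_n$ would have a positive limit, which is absurd. Thus $t_n\to\infty$. For $t_n\le t\le t_{n+1}$,

$$\|y^n-z(t)\|\le\varepsilon/2+\beta\tau\le\varepsilon.$$

So every weak cluster point of $z$ lies within $\varepsilon$ of a point of $W$, and $W$ is not a singleton. □

Let $V$ be the shift on $\ell^2(\mathbb Z)$, and put $M_0=V-V^*$. This operator is skew and injective. The operators $e^{-tM_0}$ are orthogonal, and they tend weakly to zero by the Fourier transform and the Riemann–Lebesgue lemma. Once these independent coordinates are adjoined, the obstruction in Theorem 3.2(iii) is exact.

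**Corollary 3.2.** *Let $M$ be as in Theorem 3.4. Statement (a) holds for $M\oplus M_0$ on $C\times\ell^2(\mathbb Z)$ if and only if every vortex of $M$ converges weakly.*

*Proof.* Pair a vortex of $M$ that has no weak limit with a nonzero orbit of $M_0$. The resulting trajectory has neither a weak limit nor a norm cluster point, so (a) fails.

Conversely, if (a) fails, Theorem 3.2 gives a vortex of some $g\,(M\oplus M_0)$ that has no weak limit. After a change of time it is a trajectory of $M\oplus M_0$. This trajectory is defined on all of $\mathbb R$, since it has bounded speed and no norm limit at either end. Its second component has constant norm and tends weakly to zero. Its first component therefore keeps a constant distance from a solution and has no weak limit. That component cannot meet a solution, for it would stay there. So it is a vortex of $M$. □

**Remark 3.2.** Taking for $M$ the rotation by $\pi/2$ on $C=\mathbb R^2$ shows that (C3′) cannot be deleted from Corollary 3.1, even for positive multiples of a linear skew operator.

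## 4. Conclusions

We have replaced assumption (C3) of [17] by the weaker condition (C3′) for two classes of Lipschitz pseudo-monotone operators: the monotone transformable ones, and those with an injective derivative at an interior solution. In both classes, Tseng's iterates can fail to converge weakly only by accumulating on vortices. For the family of positive multiples of a Lipschitz monotone operator, Theorem 3.4 gives an exact criterion.

For an arbitrary Lipschitz pseudo-monotone operator satisfying (C3′), we have proved only the weighted density convergence of Theorem 3.1. Whether the whole sequence converges weakly in that generality is left open.

## REFERENCES

[1] J.H. Alcantara, *Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions*, arXiv:2611.20523 (2026).

[2] R.I. Boţ, E.R. Csetnek and P.T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res., **287** (2020), 49–60; arXiv:1808.08084.

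[3] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[4] J.M.M. Brito, F. Lara and J. Yuan, *Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm*, arXiv:2611.23997 (2026).

[5] R.E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., **18** (1975), 15–26.

[6] R.E. Bruck, *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math., **29** (1978), 1–16.

[7] R.W. Cottle and J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75** (1992), 281–295.

[8] C.M. Dafermos and M. Slemrod, *Asymptotic behavior of nonlinear contraction semigroups*, J. Funct. Anal., **13** (1973), 97–106.

[9] B. Djafari Rouhani, *Asymptotic behaviour of quasi-autonomous dissipative systems in Hilbert spaces*, J. Math. Anal. Appl., **147** (1990), 465–476.

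[10] S.R. Foguel, *Powers of a contraction in Hilbert space*, Pacific J. Math., **13** (1963), 551–562.

[11] R. John, *The concave nontransitive consumer*, J. Global Optim., **20** (2001), 297–308.

[12] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756.

[13] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., **17** (2010), 1113–1163.

[14] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149** (1970), 75–88.

[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[16] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

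[17] Y. Yao, H. Li and L.-J. Zhu, *Algorithmic analysis of Tseng's iterates for pseudo-monotone variational inequalities*.
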